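# Counting the Log-Concave Components of a Semiparametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite mixture of log-concave densities with common support is known to be locally of the form $\exp(\phi(x)+c|x|^2)$ with $\phi$ concave. It is shown that, conversely, every density of this form on a convex body is exactly a finite log-concave mixture, and the number of components required is studied. On the unit interval the worst case requires exactly $1+\lceil\sqrt{c/(4\log 2)}\,\rceil$ components. For fixed $V\in C^2[0,1]$ and $\beta\to\infty$, the density proportional to $e^{\beta V}$ requires $(h(V)+o(1))\sqrt{\beta/(8\log 2)}$ components, where $h(V)$ solves a visibility problem for the graph of $V$. In $\mathbb R^d$ the worst case is governed by the capacity of a Gaussian channel with inputs in the body. If the capacity is large compared with $\log 2d$, then the logarithm of the number of components lies asymptotically between the capacity and twice the capacity. Both constants are sharp. Under the same condition the logarithm is determined to first order for all ellipsoids. For the unit ball it is asymptotic to $\frac d2\log(1+2c/d)+cd/(d+2c)$.

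*Key words and phrases.* Log-concave, mixture, number of components, partition of unity, hidden set, capacity, minimax.

## 1 Introduction and overview

Let $K\subset\mathbb R^d$ be a convex body. We consider densities on $K$ of the form

$$f(x)=\exp(\phi(x)+c|x|^2),\tag{1}$$

where $\phi$ is concave and $c\ge0$. Walther (2001, Proposition 2; see also Walther 2002) observed that a finite mixture of log-concave densities with common support has this form on every compact subset of the interior of the support. Evidence against $c=0$ is therefore evidence for more than one subpopulation. But does the model (1) contain anything besides finite mixtures? And what does $c$ say about the number of subpopulations? These questions do not appear to have been studied.

A log-concave component can always be split further, so only the smallest number of components is identifiable. Denote by $r(f)$ the least number of log-concave functions whose sum equals $f$ a.e. Denote by $m(K,c)$ the supremum of $r(f)$ over the model (1). Call $p\ge0$ *$\kappa$-log-concave* if $p(x)e^{\kappa|x|^2/2}$ is log-concave. The first lemma removes $\phi$ from the problem:

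**Lemma 1** *$m(K,c)$ equals $r(e^{c|x|^2})$, and also the least number of $2c$-log-concave functions that sum to one a.e. on $K$. If $0\le c'<c$, then there are $m(K,c)$ strictly positive $2c'$-log-concave functions that sum to one on $K$.*

It will be seen that $m(K,c)$ is finite. Hence Walther's proposition is a characterization: a positive function on an open convex set $S$ has the form (1) on every convex body in $S$ if and only if, on every such body, it is a finite sum of positive log-concave functions.

Earlier work mostly proceeds from the mixture to its shape. Boedihardjo and Xie (2026) study when a two-component mixture is log-concave, and Ki, Kim and Guntuboyina (2026) determine for various mixtures whether they satisfy a different relaxation of log-concavity. Polyanskiy and Wu (2020, Section 5.5) count modes of mixtures, and note that the sum of two strongly log-concave functions can have a flat piece. The analogue of $r(f)$ for unimodal components is the unimodal category of Baryshnikov and Ghrist (2011). Ma, Wu and Yang (2024) count the Gaussian components needed to approximate a Gaussian mixture. Eldan (2020) uses Gaussian tilts to decompose a measure into a continuum of components, at an entropy cost that has the form of a Gaussian capacity. Here the decomposition has to be both finite and exact.

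Section 2 evaluates $m(K,c)$ on the line. Section 3 gives the asymptotics of $r(f)$ for an individual univariate density. Section 4 treats the multivariate model. Section 5 contains applications and section 6 some open problems. All proofs are in section 7.

## 2 The univariate model

Let $w:=2\sqrt{2\log2}$ be the width of the curve $e^{-x^2/2}$ at half its height, and define

$$p(x):=\begin{cases}e^{-x^2/2}&\text{if }|x|\le w/2,\\ 1-e^{-(w-|x|)^2/2}&\text{if }w/2\le|x|\le w,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

The translates $p(\cdot-jw)$, $j\in\mathbb Z$, sum to one, and they turn out to be $1$-log-concave. No more economical arrangement exists:

**Theorem 1** *For every compact interval $I$ of length $|I|>0$ and every $c>0$,*

$$m(I,c)=1+\Big\lceil |I|\sqrt{\frac{c}{4\log2}}\,\Big\rceil .$$

Products of univariate partitions show that $m(K,c)<\infty$ in every dimension.

## 3 The number of components of a given density

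Let $V\in C^2[0,1]$ and consider $e^{\beta V}$ for large $\beta$. Applying Theorem 1 locally suggests about $w^{-1}\sqrt\beta\,\lambda([0,1])$ components, where

$$\lambda(A):=\int_A\sqrt{\max(V''(x),0)}\,dx .$$

This guess is in general too large. A log-concave component can carry much of the density in one convex stretch of $V$, become negligible, and return in another. It can do so only if there is room for a chord below the graph of $V$.

Say that $x<y$ *see each other* if the chord of $V$ over $[x,y]$ is nowhere above $V$. Call a set *hidden* if no two of its points see each other, and put

$$h(V):=\sup\{\lambda(A):A\subset[0,1]\text{ is a hidden Borel set}\}.$$

**Theorem 2** *For every $V\in C^2[0,1]$,*

$$\lim_{\beta\to\infty}\frac{r(e^{\beta V})}{\sqrt\beta}=\frac{h(V)}{\sqrt{8\log2}} .$$

Hidden sets come from computational geometry, where they bound the number of convex pieces needed to cover a polygon, see Shermer (1989). Browne et al. (2023) relate the two through chains and antichains. The proof of Theorem 2 uses this duality as well.

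## 4 The multivariate model

A partition of unity on $K$ is a statistical experiment with parameter $x\in K$ and finitely many outcomes. Lemma 1 asks for one whose log-likelihoods are at least as curved as those of $Y\sim P_x:=N(x,(2c)^{-1}I_d)$. Write $D$ for the Kullback–Leibler divergence and set

$$C:=\inf_q\sup_{x\in K}D(P_x\|q),\qquad \Lambda:=\inf_{q,b}\sup_{x\in K}\big\{D(P_x\|q)+c\,E_x|b(Y)-x|^2\big\},$$

where $q$ ranges over densities and $b$ over estimators. $C$ is the capacity of the Gaussian channel with input set $K$.

The following heuristic explains the risk term. The Gaussian likelihoods, indexed by $y$, form a continuous partition of unity. Random thinning to a finite family requires about as many members as the integral of their maxima. To lower the maxima, each likelihood is restricted to those $x$ for which $y$ is typical. These $x$ lie near a sphere around $b(y)$, and on them the likelihood is about $e^Cq(y)$. But a log-concave function needs a convex support, and filling in the center of the sphere raises the maximum by the factor $\exp(c|b(y)-x|^2)$.

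Throughout, $L$ denotes a universal constant whose value may change.

**Theorem 3** *Let $K\subset\mathbb R^d$ be a convex body, $c>0$, and $\ell:=\log(2d+\Lambda)$. Then*

(a) $m(K,c)\ge\max(d+1,e^C)$;

(b) $\log m(K,c)\le\Lambda+L(\sqrt{\Lambda\ell}+\ell)$;

(c) $\Lambda\le2C$.

Thus $\log m(K,c)$ is always within universal factors of $C+\log2d$. If $C/\log 2d\to\infty$, then

$$C\le\log m(K,c)\le(2+o(1))\,C.\tag{3}$$

For ellipsoids the risk term in (b) is necessary. Put

$$\psi(s):=\tfrac12\log(1+s)+\frac{s}{2(1+s)} .$$

**Theorem 4** *Let $K$ be an ellipsoid with semiaxes $a_1,\dots,a_d$, let $c>0$, and define*

$$\Lambda_*:=\max\Big\{\sum_i\psi(s_i):\ s_i\ge0,\ \sum_i s_i/a_i^2\le2c\Big\},\qquad \ell_*:=\log(2d+\Lambda_*).$$

*Then $\Lambda\le\Lambda_*$ and*

$$|\log m(K,c)-\Lambda_*|\le L\big(\Lambda_*^{2/3}\ell_*^{1/3}+\ell_*\big).$$

The first term of $\psi$ is Shannon's capacity, and the second is $c$ times the risk of the linear estimator of Pinsker (1980).

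**Remark:** The thinning step is a form of the soft covering of Wyner (1975). A similar surplus over Wyner's rate, also obtained with truncated random codes, occurs in the bound of Yu and Tan (2020) on the exact common information of a Gaussian pair.

## 5 Applications

**5.1 Counting subpopulations on the line.** Restricting $f$ to an interval or multiplying it by a log-concave function cannot increase $r(f)$. So if $(\log f)''\ge2c$ on some interval $I$, then $f$ has at least $m(I,c)$ components, and Theorem 1 shows that this bound cannot be improved. In the other direction, every smooth positive density on $[0,1]$ with $(\log f)''\le8\log2$ is a mixture of two components. This includes $f\propto\exp(5k^{-2}\cos kx)$, which has arbitrarily many modes.

Separate violations of log-concavity need not add up. Let

$$V(x)=-x^2+\epsilon^2\sum_{j=1}^k\chi((x-a_j)/\epsilon),$$

where the $a_j\in(0,1)$ are distinct and $\chi\in C^2$ has compact support and $\max\chi''>2$. For small $\epsilon$, points in different bumps see each other. Hence $h(V)$ does not depend on $k$, while $\lambda([0,1])$ is proportional to $k$. By Theorem 2, $k$ bumps asymptotically need no more components than one.

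**5.2 The unit ball.** For the unit ball $B^d$, concavity of $\psi$ gives $\Lambda_*=d\,\psi(2c/d)$. Hence

$$\log m(B^d,c)\sim\frac d2\log\Big(1+\frac{2c}d\Big)+\frac{cd}{d+2c}\qquad\text{if }c/\log2d\to\infty .$$

For $\log d\ll c\ll d$ this is $(2+o(1))c$, whereas $q=P_0$ shows $C\le c$. So the constant 2 in (3) is sharp. The estimator $b(y)=y$ shows $\Lambda\le C+d/2$, so the constant 1 is attained for fixed $d$ as $c\to\infty$. For small $c$ the count is linear in the dimension, although products of univariate partitions have at least $2^d$ members:

**Proposition 1** *If $0<c\le1/8$, then $d+1\le m(B^d,c)\le2d$.*

## 6 Outlook

For bodies other than ellipsoids, for instance high-dimensional cubes, the factor in (3) is not determined here. Nor is it known how the terms $C$ and $\log d$ combine when they are comparable. On the statistical side, section 5.1 suggests looking for multiscale lower confidence bounds for $r(f)$, which would extend the test of $c=0$ to more than two components.

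## 7 Proofs

Write $\gamma_T$ for the density of $N(0,TI_d)$ and $\gamma:=\gamma_1$. Marginals of log-concave functions are log-concave (Prékopa 1973). Completing the square then shows that if $g$ is $\kappa$-log-concave, then $g*\gamma_T$ is $\kappa/(1+\kappa T)$-log-concave.

In any decomposition we discard members that vanish a.e. and take upper semicontinuous versions of the rest. If $\kappa>0$ and the $p_i$ are $\kappa$-log-concave with $\sum p_i\le1$ a.e., then $p_i\le1$ everywhere. Moreover $p_i$ has a mode $x_i\in K$, and

$$p_i(x)\le p_i(x_i)\,e^{-\kappa|x-x_i|^2/2}.\tag{4}$$

If $\sum p_i=1$ a.e., then $\sum p_i\ge1$ everywhere on $K$.

**Proof of Lemma 1:** If $(p_i)$ is a $2c$-log-concave partition of unity and $f$ satisfies (1), then each $fp_i$ is log-concave. Conversely, dividing a decomposition of $e^{c|x|^2}$ by this function gives such a partition.

For the last claim assume $0\in K^\circ$, and pick $\sigma>1$ with $\sigma^2c'<c$. Extend the $p_i$ by zero and set $G:=1_K*\gamma_T$. As $T\downarrow0$, $\nabla^2\log G\to0$ uniformly on $K/\sigma$. So for small $T$ the functions $(p_i*\gamma_T)/G$, evaluated at $x/\sigma$, have the required properties. □

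The next lemma gives the lower bounds in Theorems 1 and 2.

**Lemma 2** *Let $\kappa>0$ and $0\le\eta<1$. Let $p_1,\dots,p_k$ be $\kappa$-log-concave on a compact interval $I$, with $1-\eta\le\sum p_i\le1$ a.e. Then*

$$|I|\sqrt\kappa\le2(k+1)\sqrt{2\log(2/(1-\eta))}.$$

*If $\eta=0$, then $|I|\sqrt\kappa\le(k-1)w$.*

**Proof:** We may take $\kappa=1$. Let $a<b$ be consecutive points of the set formed by the modes and the endpoints of $I$. If $x_i\le a<a'<x<b$, then (4), applied on $[a',b]$, gives $p_i(x)\le p_i(a')e^{-(x-a')^2/2}$. Sum over these $i$, and let $a'\downarrow a$ through points where $\sum p_i\le1$. Treating the modes $x_i\ge b$ in the same way, we get

$$1-\eta\le e^{-(x-a)^2/2}+e^{-(b-x)^2/2}\qquad\text{on }(a,b).$$

The midpoint gives $b-a\le2\sqrt{2\log(2/(1-\eta))}$, and there are at most $k+1$ such gaps. If an endpoint of $I$ is not a mode, then one of the two terms is absent in the adjacent gap. This is impossible for $\eta=0$, so in that case there are at most $k-1$ gaps. □

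**Proof of Theorem 1:** Lemma 2 with $\kappa=2c$ gives the lower bound. The functions $p(\cdot-jw)$, $0\le j<k$, sum to one on $[0,(k-1)w]$. So by scaling it remains to show that $p$ is $1$-log-concave.

The two pieces in (2) have the same value and slope at $w/2$. On the outer piece put $u=w-|x|$ and $s=u^2/2\le\log2$. Then $\log p=\log g(u)-u^2/2$ with $g(u)=e^s-1$, and

$$gg''-(g')^2=e^s(e^s-1-2s)\le0 .$$

Hence $(\log p)''\le-1$ on both pieces. □

**Proof of Theorem 2:** *Lower bound.* By inner regularity it is enough to consider a compact hidden set $A\subset\{V''>0\}$. A small closed neighborhood of $A$ is still hidden. Otherwise there would be pairs $x_n<y_n$ that see each other and converge to points $x\le y$ of $A$. If $x<y$, then $x$ and $y$ see each other. If $x=y$, then $V$ is eventually strictly convex on $[x_n,y_n]$. Both are impossible.

So for $\epsilon>0$ there are finitely many disjoint compact intervals $I_j$, with hidden union, such that $\kappa_j:=\min_{I_j}V''>0$ and $\sum|I_j|\sqrt{\kappa_j}\ge\lambda(A)-\epsilon$. By compactness there is $\zeta>0$ such that every chord joining two different $I_j$ exceeds $V$ by at least $\zeta$ somewhere.

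Let $e^{\beta V}=\sum_{i\le r}f_i$ be a minimal decomposition. Theorem 1 gives $r=O(\sqrt\beta)$. Put $p_i:=f_ie^{-\beta V}\le1$. If $p_i$ exceeded $e^{-\beta\zeta}$ on two different $I_j$, then concavity of $\log f_i$ would force $p_i>1$ somewhere in between. So the sets $\{i:\max_{I_j}p_i>e^{-\beta\zeta}\}$ are disjoint. To the $j$th set we can apply Lemma 2 on $I_j$, with $\kappa=\beta\kappa_j$ and $\eta=re^{-\beta\zeta}\to0$. Summing over $j$ gives $\liminf r/\sqrt\beta\ge(\lambda(A)-\epsilon)/w$.

*Upper bound.* Write $x\prec y$ if $x<y$, the chord over $[x,y]$ is strictly below $V$ on $(x,y)$, and its slope is less than $V'(x)$ and greater than $V'(y)$. Equivalently, the divided difference $V[x,t,y]$ is negative for all $t\in[x,y]$. So the relation is open. It is also transitive, since for $x\prec y\prec z$ the two chords form a concave broken line with a proper kink at $y$.

Divide $[0,1]$ into $n$ closed cells of equal length. Write $I\prec J$ if $x\prec y$ for all $x\in I$ and $y\in J$. Put $\kappa_I:=\max(0,\max_IV'')$, and let $h_n$ be the maximum of $\sum_{I\in\mathcal A}\sqrt{\kappa_I}/n$ over antichains $\mathcal A$ of cells. We will show

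$$\limsup_{\beta\to\infty}r(e^{\beta V})/\sqrt\beta\le h_n/w,\tag{5}$$

$$\liminf_{n\to\infty}h_n\le h(V).\tag{6}$$

As for (5), let $U:=V+\eta x^2$, with $\eta>0$ so small that all relations $I\prec J$ hold for $U$ as well. On a cell $I$ with left endpoint $a$, the function $e^{\beta U}$ is the sum of the log-concave functions

$$e^{\beta U(x)}\,p\big(\sqrt{\beta(\kappa_I+2\eta)}\,(x-a)-jw\big)\,1_I(x),\qquad j\ge0 .$$

At most three of these are cut off by the ends of $I$, and they are kept as they are. At most $\sqrt{\beta(\kappa_I+2\eta)}/(nw)$ others are nonzero. Order these, over all cells, by the relation $\prec$ between their cells. By the theorem of Dilworth (1950), a finite partial order splits into as many chains as its largest antichain has elements. Here this gives at most $\sqrt\beta(h_n+\sqrt{2\eta})/w$ chains.

Each chain is now merged into one function. Let $\theta:=\beta^{-4/5}$, and restrict each member to the interval on which its factor $p$ is at least $\theta$. By (2), at the ends of this interval the logarithm of the member equals $\beta U+\log\theta$, and its slope is

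$$\beta U'+O(\sqrt{\beta/\theta})=\beta U'+o(\beta).$$

Interpolate the logarithm linearly between consecutive members. The slope inequalities in $I\prec J$ hold with a margin that does not depend on $\beta$. So the merged function is log-concave for large $\beta$. In the gaps it is at most $\theta e^{\beta U}$, because the chords lie below $U$. The merged and the kept functions therefore sum to $(1+R)e^{\beta U}$ a.e., where $|R|\le\epsilon=O(\theta\sqrt\beta)=O(\beta^{-3/10})$.

It remains to remove $R$. Extend $U$ to a $C^2$ function on $\mathbb R$ without increasing $\sup|U''|$, such that $U''=0$ outside $[-\rho,1+\rho]$. Set $R=0$ outside $[0,1]$. By Theorem 1, for small $\rho$ the extension costs at most $\eta\sqrt\beta+O(1)$ further summands. Let

$$g:=\big((1+R)e^{\beta U}\big)*\gamma_T,\qquad T:=\beta^{-11/10}.$$

Then $g$ is a sum of the same number of log-concave functions. We have $(\log g)''(x)=(\operatorname{Var}\nu_x-T)/T^2$, where $\nu_x\propto(1+R)\nu^0_x$ and $\nu_x^0$ is the law with density proportional to $\exp(\beta U(t)-(t-x)^2/2T)$. The bound on $R$ and the Cramér–Rao inequality give

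$$\frac{\operatorname{Var}\nu_x}{1-2\epsilon}\ge\operatorname{Var}\nu^0_x\ge\Big(\frac1T-\beta\!\int U''d\nu_x^0\Big)^{-1}\ge T+T^2\beta\!\int U''d\nu^0_x .$$

As $U$ is Lipschitz and $\beta T\to0$, the law $\nu^0_x$ concentrates at $x$, uniformly in $x$. Also $\epsilon/T=o(\beta)$. Hence $(\log g)''\ge\beta U''-o(\beta)\ge\beta V''$ on $[0,1]$ for large $\beta$. Thus $e^{\beta V}/g$ is log-concave there, and $r(e^{\beta V})\le r(g1_{[0,1]})$. Letting $\eta\downarrow0$ proves (5).

As for (6), let $A_n$ be the union of an optimal antichain, so that $h_n=\lambda(A_n)+o(1)$. Along a subsequence $A_n$ converges in the Hausdorff metric to a compact set $A$, and $\limsup\lambda(A_n)\le\lambda(A)$. Since $\prec$ is open, no two points of $A$ are related by it.

Call a slope $s$ exceptional if $V(t)-st$ takes the same value at two local minimizers. For disjoint closed intervals $J,J'$ with rational endpoints, $\min_J(V(t)-st)-\min_{J'}(V(t)-st)$ is strictly monotone in $s$. So there are only countably many exceptional slopes. Let $A'$ consist of the two-sided accumulation points $x$ of $A$ for which $V''(x)>0$ and $V'(x)$ is not exceptional. Only countably many points of $A\cap\{V''>0\}$ are lost, so $\lambda(A')=\lambda(A)$. It suffices to show that $A'$ is hidden.

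Suppose that $x<y$ in $A'$ see each other. Let $W$ be $V$ minus the line through their chord, so that $W\ge0$ on $[x,y]$. There are two cases, up to symmetry.

If $W'(x)>0>W'(y)$, choose $x'<x$ and $y'>y$ in $A$ close to $x$ and $y$. The chord of $W$ over $[x',y']$ is negative and has slope close to zero. Hence $x'\prec y'$.

If $W'(x)=0$, then the slope of the chord is not exceptional. Since $V''>0$ at $x$ and $y$, this forces $W>0$ on $(x,y)$ and $W'(y)<0$. Choose $x'>x$ in $A$ close to $x$. The chord of $W$ over $[x',y]$ is decreasing and uniformly small, while $W'>0$ in a fixed right neighborhood of $x$. Hence $x'\prec y$.

Both cases contradict the property of $A$. □

In the proofs of Theorems 3 and 4 we take $c=1/2$. This is no loss, as $m(K,c)=m(\sqrt{2c}K,1/2)$ and $C$, $\Lambda$, $\Lambda_*$ scale in the same way.

**Proof of Theorem 3:** For (a), let $p_1,\dots,p_m$ be a $1$-log-concave partition of unity. Choose an interior point $x$ of $K$ that lies on the boundary of no support and at which all $p_i$ are differentiable. The sum equals one near $x$, so $\sum\nabla p_i(x)=0$. If $m\le d$, then some unit vector $u$ is orthogonal to all these gradients. This gives $p_i(x+tu)\le p_i(x)e^{-t^2/2}$ for all $i$ and small $t$, a contradiction.

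Next, (4) gives $S(x):=\sum_ie^{-|x-x_i|^2/2}\ge1$ on $K$. Put $q:=m^{-1}\sum\gamma(\cdot-x_i)$ and $\pi_i:=e^{-|x-x_i|^2/2}/S(x)$. Jensen's inequality yields

$$D(P_x\|q)\le\sum_i\pi_i\Big(\tfrac12|x-x_i|^2+\log(m\pi_i)\Big)=\log m-\log S(x)\le\log m .$$

For (c), let $X$ have a prior on $K$, and let $v(t)$ be the Bayes risk under squared error given $\sqrt tX+Z$, with $Z$ standard normal. The mutual information between $X$ and $X+Z$ equals $\frac12\int_0^1v(t)\,dt$ (Guo, Shamai and Verdú 2005), and it is at most $C$. As $v$ is nonincreasing, $\frac12v(1)\le C$. On the compact set $K$ the minimax risk is the supremum of the Bayes risks (Wald 1950). Hence $\Lambda\le2C$.

For (b), fix $\delta\in(0,1]$ and set

$$K':=\sqrt{1+\delta}\,K,\qquad T:=\frac{\delta}{200d},\qquad\epsilon:=T^2,$$

$$\log M:=(1+7\delta)(\Lambda+1)+\frac{4+6\log(1/\epsilon)}{\delta}.$$

*Step 1.* We construct a random $1$-log-concave function $g$ on $\mathbb R^d$, with $0\le g(x)\le e^{-|x-b|^2/2}$ for a random point $b$, such that $F:=M\,Eg$ satisfies

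$$F\le1\ \text{ on }\mathbb R^d,\qquad F\ge1-\epsilon\ \text{ on }K'+B^d.\tag{7}$$

By scaling there are $q$ and $b(\cdot)$ such that, for all $x\in K'$ and $Y'\sim N(x,(1+\delta)I_d)$,

$$D\big(\gamma_{1+\delta}(\cdot-x)\,\|\,q\big)+\frac{E|b(Y')-x|^2}{2(1+\delta)}\le\Lambda+1.\tag{8}$$

Let $k_x(\cdot|y')$ be the normal density with mean $(y'+\delta x)/(1+\delta)$ and covariance $\frac\delta{1+\delta}I_d$. Then

$$\gamma(y-x)\,\gamma_\delta(y'-y)=\gamma_{1+\delta}(y'-x)\,k_x(y|y').\tag{9}$$

Define

$$s(x,y):=\frac1{\gamma(y-x)}\int e^{-|x-b(y')|^2/2}\,q(y')\,k_{b(y')}(y|y')\,dy' .$$

As a function of $x$ this is a mixture of log-affine functions, hence log-convex. Draw $(y',y)$ from the density $q(y')k_{b(y')}(y|y')$ and put

$$g(x):=e^{-|x-b(y')|^2/2}\min\Big(1,\frac1{Ms(x,y)}\Big).$$

Then $g$ is $1$-log-concave, and integrating over $y'$ first gives $F(x)=E_x\min(Ms(x,Y),1)$. So (7) follows if, for $x\in K'$, $|v|\le1$ and $z:=x+v$, the set $B:=\{y:Ms(z,y)<1\}$ has $\alpha:=P_z(B)\le\epsilon$.

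We may assume $\alpha>0$, and we use the coupling method of Marton (1986). By Talagrand (1996), any law $\nu$ can be coupled with $P_z$ at mean squared distance at most $2D(\nu\|P_z)$. Hence there are $Y\sim P_z(\cdot|B)$ and $Y_0\sim P_x$ such that $\Delta:=Y-Y_0$ satisfies

$$E|\Delta|^2\le2+4\log(1/\alpha).$$

Let $Y':=Y_0+\sqrt\delta\,\xi$ with $\xi$ standard normal and independent of $(Y,Y_0)$. Write $b:=b(Y')$ and $R:=E|b-x|^2$. Given $(Y,Y_0)$, express the integral defining $s(z,Y)$ as an expectation over $Y'$. Jensen's inequality and (9) then give

$$\begin{aligned}\log M\le E\{-\log s(z,Y)\}\le{}&E\log\frac{\gamma_{1+\delta}(Y'-x)}{q(Y')}+\frac12E|b-z|^2+E\log\frac{k_x(Y|Y')}{k_b(Y|Y')}\\&+E\log\frac{\gamma_\delta(Y'-Y_0)}{\gamma_\delta(Y'-Y)}+E\log\frac{\gamma(Y-z)}{\gamma(Y-x)}.\end{aligned}$$

The first term is the divergence in (8). The second is at most $(1+\delta)R/2+1/\delta$. Since $E(Y_0|Y')=(Y'+\delta x)/(1+\delta)$, the third equals

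$$-E\langle b-x,\Delta\rangle+\frac{\delta R}{2(1+\delta)}\le\delta R+\frac{E|\Delta|^2}{2\delta}.$$

The fourth equals $E|\Delta|^2/(2\delta)$. The fifth equals $E\langle v,\Delta\rangle-|v|^2/2\le E|\Delta|^2/2$. Adding up, and using (8) and $(1+\delta)(1+3\delta)\le1+7\delta$, we obtain

$$\log M\le(1+7\delta)(\Lambda+1)+\frac{4+6\log(1/\alpha)}\delta .$$

Thus $\alpha\le\epsilon$.

*Step 2.* Let $g_1,\dots,g_N$ be independent copies of $g$, and put $G:=\frac MN\sum_jg_j*\gamma_T$. Let $H_0=1$, $H_1(t)=t$ and $H_2(t)=t^2-1$. For $x\in K'$, a unit vector $u$, and $k=0,1,2$,

$$G_k(x,u):=T^{k/2}\partial_u^kG(x)=\frac1N\sum_jM\,E_Z\big[g_j(x+\sqrt TZ)H_k(\langle u,Z\rangle)\big].$$

The summands are iid and bounded by $\sqrt2M$. Their absolute mean is at most $\sqrt2$, because $F\le1$. So their second moment is at most $2M$, and Bernstein's inequality gives

$$P\big(|G_k(x,u)-EG_k(x,u)|>\epsilon\big)\le2\exp\big(-N\epsilon^2/(6M)\big).$$

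Further, $P(T|Z|^2>1)\le2^{d/2}e^{-1/(4T)}\le\epsilon^2$. By (7) and Cauchy–Schwarz, $EG_k(x,u)$ is therefore within $2\epsilon$ of $1$ for $k=0$, and within $2\epsilon$ of $0$ for $k=1,2$.

Each $G_k$ is Lipschitz in $(x,u)$ with constant $LM/\sqrt T$. Integrating (7) along a diameter of $K'$ shows $\operatorname{diam}K'\le2\sqrt{2\pi}M$. So there is a net of pairs $(x,u)$, of log-cardinality at most $Ld\log(M/T)$, that determines each $G_k$ to within $\epsilon$. By the union bound, for

$$N:=\lceil L\,d\,M\,T^{-4}\log(M/T)\rceil$$

there is a realization with $|G_0-1|,|G_1|,|G_2|\le4\epsilon$ for all $x\in K'$ and all $u$. For this realization

$$\partial_u^2\log G\ge-8T-64T^3\ge-9T\qquad\text{on }K'.$$

The functions $p_j:=M(g_j*\gamma_T)/(NG)$ sum exactly to one and are $(1-10T)$-log-concave on $K'$. As $(1-10T)(1+\delta)\ge1$, the functions $p_j(\sqrt{1+\delta}\,\cdot)$ are $1$-log-concave on $K$. Hence $m(K,1/2)\le N$.

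Finally take $\delta:=\min(1,\sqrt{\ell/\Lambda})$. Then $\log(1/T)\le L\ell$ and $\log\log M\le L\ell$, so

$$\log N\le\Lambda+L(\delta\Lambda+\ell/\delta)\le\Lambda+L(\sqrt{\Lambda\ell}+\ell).\qquad\square$$

**Proof of Theorem 4:** Let $K=\{x:\sum x_i^2/a_i^2\le1\}$, and let $(s_i)$ attain $\Lambda_*$. Take $q=N(0,\operatorname{diag}(1+s_i))$ and $b_i(y)=s_iy_i/(1+s_i)$. A direct calculation gives

$$D(P_x\|q)+\tfrac12E_x|b(Y)-x|^2=\sum_i\big\{\psi(s_i)+\psi'(s_i)(x_i^2-s_i)\big\}.$$

For $x\in K$ the vector $(x_i^2)$ is feasible in the definition of $\Lambda_*$. So the first-order condition at $(s_i)$ bounds the sum by $\Lambda_*$. Thus $\Lambda\le\Lambda_*$, and Theorem 3(b) gives the upper bound.

For the lower bound we first show: if $\Sigma=\operatorname{diag}(t_i)$ is positive definite and $N(0,\Sigma)$ gives mass at most $1/(2d)$ to the complement of $K$, then

$$\log m(K,1/2)\ge\sum_i\psi(t_i)-2.\tag{10}$$

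Let $\mu$ be the density of $N(0,\Sigma)$ conditioned on $K$. The $\chi^2_d$ law has variance $2d$, so Cauchy–Schwarz gives $\int x^T\Sigma^{-1}x\,\mu(x)\,dx\ge d-2$. Let $(p_j)$ be a $1$-log-concave partition of unity with $m$ members. Put $\pi_j:=\int p_j\mu$ and $\mu_j:=p_j\mu/\pi_j$, and let $b_j$ be the mean of $\mu_j$.

Let $\Gamma:=(I_d+\Sigma^{-1})^{-1}$, and let $n_j$ be the density of $N(b_j,\Gamma)$. The ratio $\mu_j/n_j$ is log-concave. This implies that the covariance of $\mu_j$ is at most $\Gamma$ (Brascamp and Lieb 1976). By Jensen's inequality it also implies $\log(\mu_j/n_j)(b_j)\ge D(\mu_j\|n_j)\ge0$. Since $p_j\le1$,

$$\pi_j\le\frac{\mu(b_j)}{\mu_j(b_j)}\le\frac{\mu(b_j)}{n_j(b_j)}\le2\det(I_d+\Sigma)^{-1/2}\exp\big(-\tfrac12b_j^T\Sigma^{-1}b_j\big).$$

As $\mu=\sum\pi_j\mu_j$, the covariance bound yields

$$\sum_j\pi_j\,b_j^T\Sigma^{-1}b_j\ge d-2-\operatorname{tr}(\Sigma^{-1}\Gamma)=\sum_i\frac{t_i}{1+t_i}-2 .$$

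Inserting both displays into $\log m\ge-\sum\pi_j\log\pi_j$ proves (10).

Now let $(s_i)$ be any feasible vector with positive entries. Set

$$\theta:=(\Lambda_*^2\ell_*)^{-1/3},\qquad v_i:=\min(s_i/a_i^2,\theta),\qquad\rho:=1+2\sqrt{\theta\ell_*}+2\theta\ell_*,$$

and take $t_i:=a_i^2v_i/\rho$. Lemma 1 of Laurent and Massart (2000) states that

$$P\Big(\sum v_i(Z_i^2-1)\ge2\|v\|_2\sqrt t+2\|v\|_\infty t\Big)\le e^{-t}.$$

Here $\sum v_i\le1$, and both $\|v\|_2^2$ and $\|v\|_\infty$ are at most $\theta$. Taking $t=\ell_*\ge\log2d$ shows that (10) applies.

Since $s\psi'(s)\le1$, replacing $s_i$ by $a_i^2v_i$ lowers $\sum\psi$ by at most $\sum\log^+(s_i/(a_i^2\theta))\le1/\theta$. Since $\psi$ is concave with $\psi(0)=0$, the division by $\rho$ lowers it by at most $(\rho-1)\Lambda_*$. Taking the supremum over $(s_i)$, we get

$$\log m(K,1/2)\ge\Lambda_*-3\Lambda_*^{2/3}\ell_*^{1/3}-2\Lambda_*^{1/3}\ell_*^{2/3}-2,$$

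which implies the assertion. □

**Proof of Proposition 1:** The lower bound is Theorem 3(a). Let $Z$ be standard normal and $\tau^2=3/d$. Then

$$3+|x|^2=\sum_{i=1}^d\Big\{E\big((x_i+\tau Z)^+\big)^2+E\big((x_i+\tau Z)^-\big)^2\Big\},$$

and the $2d$ terms are log-concave by Prékopa's theorem. On $B^d$ the smallest eigenvalue of the Hessian of $\log(3+|x|^2)$ is $(6-2|x|^2)/(3+|x|^2)^2\ge1/4$. So $e^{c|x|^2}/(3+|x|^2)$ is log-concave for $c\le1/8$, and Lemma 1 applies. □
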